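# Tails, Grand Lebesgue Spaces and Orlicz norms: a short proof of their equivalence under the exact growth condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\psi$ be finite and bounded away from zero on $[1,\infty)$, and put $h(p)=p\ln\psi(p)$. We show, by splitting one integral, that the tail bound $\exp(-h^*(\ln y))$ implies membership in the Grand Lebesgue Space $G\psi$ whenever $h$ grows at most exponentially. For continuous convex $h$, this growth condition also gives equivalence with the Orlicz norm, and on a non-atomic probability space it is necessary.

This proves a corrected form of the main theorem of Kozachenko, Ostrovsky and Sirota. Their printed hypothesis restricts $(h^*)'$ instead of $h'$, and we show that the theorem is false with that hypothesis.

*Key words:* tail function, moments, Grand Lebesgue Space, Orlicz norm, Young–Fenchel transform.

## 1. Notation. Earlier results. The problem.

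Let $\xi$ be a random variable (r.v.) on a probability space $(\Omega,\mathcal B,\mathbf P)$, and write $|\xi|_p=(\mathbf E|\xi|^p)^{1/p}$. Throughout, $\psi:[1,\infty)\to(0,\infty)$ satisfies $\inf\psi>0$, and

$$
h(p)=p\ln\psi(p),\qquad h^*(t)=\sup_{p\ge1}\,(pt-h(p)),\qquad \|\xi\|_{G\psi}=\sup_{p\ge1}\frac{|\xi|_p}{\psi(p)} .
$$

We write $\psi\in\Psi$ if, in addition, $h$ is continuous and convex. This is the class studied in [7]. Put

$$
S(y)=\exp(-h^*(\ln y))=\inf_{q\ge1}e^{h(q)}y^{-q},\qquad y>0. \tag{1.1}
$$

Our tail hypothesis, with a constant $M\ge1$, is

$$
\mathbf P(|\xi|>y)\le M\,S(y),\qquad y\ge1. \tag{1.2}
$$

Two tail functions occur in [7]: $\mathbf P(|\xi|>y)$ and $T_\xi(y)=\max\{\mathbf P(\xi>y),\mathbf P(\xi<-y)\}$. Bounding them by $S$ gives (1.2) with $M=1$ and $M=2$ respectively.

Kozachenko, Ostrovsky and Sirota [7, Theorem 4.1] assert that $T_\xi\le S$ on $[1,\infty)$ implies

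$$
\|\xi\|_{G\psi}\le 2e^{1/e}C(h),\quad\text{provided that}\quad C(h):=\sup_{t\ge1}\,[(h^*)'(t)]^{1/t}<\infty. \tag{1.3}
$$

Their argument uses a family of auxiliary probability measures, a saddle-point estimate and the Fenchel–Moreau theorem.

As printed, (1.3) is false: even $\xi\in G\psi$ can fail (Example 4.2). Their own argument indicates the correction. The estimate [7, (3.10)] contains the derivative of $\zeta^*$, and the integral to be estimated has $\zeta=h^*$. The derivative that matters is therefore $h'$.

**Our purpose is to prove the corrected theorem directly, with an explicit constant. We also show that it covers every $\psi\in\Psi$ for which the tail bound forces $\xi\in G\psi$ on a non-atomic space.** Cramér's condition is never assumed.

The closest earlier work is the following.

- In [6, Theorem 2.2], moments are deduced from a tail bound $e^{-Z(\ln y)}$ by Laplace's method, assuming that $Z''$ is eventually bounded below by a positive constant.
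- In extrapolation theory, the question is whether $L_p$ may be replaced by weak $L_p$ in the definition of $G\psi$. For tempered weights this goes back to Jawerth and Milman [5]. Astashkin and Lykov [1] study the associated Marcinkiewicz spaces.
- The survey [2, Remark 3] reports positive results for $1/\psi(p)=\varphi(e^{-p})$, with $\varphi$ increasing and doubling, and even for $1/\psi(p)=\varphi(e^{-e^p})$. Thus the doubly exponential scale for $\psi$ has already appeared in sufficient conditions.
- A general criterion for the coincidence of weak and strong Orlicz spaces is given in [3].

Splitting the distribution integral between two weak-type bounds is a classical device; see [4, Proposition 1.1.14]. We use its endpoint form, which is well known to lose a logarithm. Our observation is that this loss disappears on taking the $p$-th root, so that nothing else is needed.

## 2. Grand Lebesgue Spaces and the growth condition.

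If $\|\xi\|_{G\psi}\le1$, then Markov's inequality and (1.1) give

$$
\mathbf P(|\xi|>y)\le S(y),\qquad y>0. \tag{2.1}
$$

We shall reverse this implication under the condition

$$
h(p)\le B^p\quad\text{for some } B\ge1 \text{ and all } p\ge1. \tag{2.2}
$$

Set $\kappa=\max(1,1/\inf\psi)$, so that $\kappa\psi\ge1$. For $\psi\in\Psi$, let $h'$ denote the right derivative and set

$$
D=\sup_{p\ge1}\,[\max(1,h'(p))]^{1/p}. \tag{2.3}
$$

This is the corrected form of $C(h)$. For $\psi\in\Psi$, condition (2.2) is equivalent to $D<\infty$. The two directions follow from

$$
h'(p)\le h(p+1)-h(p)\le B^{p+1}+p\ln\kappa,\qquad h(p)\le h(1)+(p-1)D^p .
$$

## 3. An auxiliary estimate from two exponents.

Assume (1.2), and fix $p\ge1$, $\delta>0$ and $R\ge1$. Bound the tail by $1$ on $[0,1]$. In (1.1), take $q=p$ on $[1,R]$ and $q=p+\delta$ on $[R,\infty)$. Integrating the three power functions gives

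$$
\mathbf E|\xi|^p=\int_0^\infty py^{p-1}\,\mathbf P(|\xi|>y)\,dy\ \le\ 1+Mp\,e^{h(p)}\ln R+\frac{Mp}{\delta}\,e^{h(p+\delta)}R^{-\delta}. \tag{3.1}
$$

## 4. Main results: from tails to the Grand Lebesgue Space norm.

**Theorem 4.1.** *Let $\xi$ satisfy (1.2).*

**(a)** *If (2.2) holds, then $\xi\in G\psi$ and $\|\xi\|_{G\psi}\le3M\kappa B^2$. No convexity or continuity of $h$ is required.*

**(b)** *If $\psi\in\Psi$ and $D<\infty$, then*

$$
\|\xi\|_{G\psi}\le e\,M\kappa D. \tag{4.1}
$$

**Proof.** (a) In (3.1) take $\delta=1$ and $\ln R=B^{p+1}\ge h(p+1)$. Since $1+2p\le3^p$,

$$
\mathbf E|\xi|^p\le1+MpB^{p+1}\psi(p)^p+Mp\le M\,[3\kappa B^2\psi(p)]^p .
$$

(b) Let $d>D$. In (3.1) take $\delta=1/\ln d$ and $\ln R=(e-1)d^p$. Then $h(p+\delta)-h(p)\le\int_p^{p+\delta}d^{\,q}\,dq=\delta\ln R$. Hence

$$
\frac{\mathbf E|\xi|^p}{M[\kappa\psi(p)]^p}\le1+p(e-1)d^p+p\ln d\le[1+p(e-1)]\,d^p\le(ed)^p,
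$$

by $1+\ln x\le x$ and Bernoulli's inequality. Let $d\downarrow D$. $\square$

This completes the proof of the corrected theorem. For $\psi\ge1$ and $M=1$, the coefficient of $D$ is $e$, which is smaller than $2e^{1/e}$. The rest of this section shows why the statement had to be corrected and that no generality is lost.

**Theorem 4.2.** *Let $\psi\in\Psi$, and let the probability space be non-atomic. If every non-negative r.v. satisfying (1.2) with $M=1$ belongs to $G\psi$, then $D<\infty$.*

**Proof.** We may assume $h'(p)\to\infty$, since otherwise $D<\infty$. Then $h^*$ is finite and convex on $\mathbb R$, and $h^*(t+a)\ge h^*(t)+a$ for $a\ge0$. So $S$ is a continuous decreasing bijection of $(0,\infty)$ onto itself. With $U$ uniform on $(0,1)$, the r.v. $\eta=S^{-1}(U)$ satisfies

$$
\mathbf P(\eta>y)=\min(1,S(y)),\qquad \mathbf E\eta^p=p\int_{\mathbb R}e^{pt}\min(1,e^{-h^*(t)})\,dt. \tag{4.2}
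$$

By hypothesis, $\|\eta\|_{G\psi}\le A$ for some integer $A\ge2$. Choose an integer $n_0\ge2$ with $h^*(h'(n_0))\ge0$.

Let $p\ge n_0$, $\delta>0$ and $\Delta=h'(p+\delta)-h'(p)$. For $t=h'(p)+s$ with $0\le s\le\Delta$, the concave function $q\mapsto qt-h(q)$ attains its maximum in $[p,p+\delta]$. Since $h(q)\ge h(p)+(q-p)h'(p)$, we obtain

$$
0\le h^*(t)\le pt-h(p)+\delta s .
$$

By (4.2),

$$
A^p\ge e^{-h(p)}\,\mathbf E\eta^p\ge\int_0^\Delta e^{-\delta s}\,ds=\frac{1-e^{-\delta\Delta}}{\delta}. \tag{4.3}
$$

For an integer $n\ge n_0$, put $k=2A^{n+1}$ and $\delta=1/k$. If $p\in[n,n+1]$, then (4.3) gives $e^{-\Delta/k}\ge1/2$, so $\Delta\le k$. Summing over $p=n+j/k$, $0\le j<k$, yields

$$
h'(n+1)-h'(n)\le k^2=4A^{2n+2}.
$$

Now sum over $n$ and use the monotonicity of $h'$. We get $h'(p)\le cA^{2p}$ for some constant $c$ and all $p\ge1$. Thus $D<\infty$. $\square$

The examples below are taken on a non-atomic space. In the first two, $h$ is smooth, strictly convex and superlinear. Hence $(h^*)'(t)$ is the point $q\ge1$ at which $qt-h(q)$ is largest. This point equals $1$ if $t\le h'(1)$, and solves $h'(q)=t$ otherwise.

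**Example 4.1 (powers).** Let $\psi(p)=p^{1/m}$ with $m>0$. Then $h'(p)=(1+\ln p)/m\le p/m$. By (4.1), every $\xi$ satisfying (1.2) has

$$
\|\xi\|_{G\psi}\le Me^{1+1/e}\max(1,1/m).
$$

Here $(h^*)'(t)=\max(1,e^{mt-1})$, so $C(h)=e^m$. For $m\ge1$ our bound with $M=2$ implies (1.3).

For small $m$ the order $1/m$ is exact. Indeed, $S(y)=1/y$ for $y\le e^{1/m}$, so the r.v. in (4.2) has $\|\eta\|_{G\psi}\ge\mathbf E\eta\ge1+1/m$. At $m=1/4$ this is at least $5$, while (1.3) would give a bound smaller than $4$.

**Example 4.2 (the printed hypothesis does not give membership).** Let $h(p)=e^{p^2}$. Then $\psi\in\Psi$ and $\psi\ge1$. Since $h'(q)\ge q$, we have $(h^*)'(t)\le t$ for $t\ge1$, and so $C(h)\le e^{1/e}$. But $D=\infty$. By Theorem 4.2 there is a non-negative $\eta$ with $T_\eta\le S$ on $[1,\infty)$ and $\eta\notin G\psi$.

**Example 4.3 (the factors $\kappa$ and $M$).** For $\psi\equiv c<1$ and $\xi\equiv1$, condition (1.2) holds with $M=1$. Here $D=1$ and $\|\xi\|_{G\psi}=\kappa$, so $\kappa$ cannot be omitted.

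Next let $h(p)=e^p-e$, so that $\kappa=\psi(1)=1$ and $D=e$. We have $h^*(t)=t$ for $t\le e$. Since $h''\ge e$, we also have $h^*(e+s)\le e+s+s^2/(2e)$ for $s\ge0$. A symmetric $\xi$ with $\mathbf P(|\xi|>y)=\min(1,2S(y))$ satisfies $T_\xi\le S$, and

$$
\|\xi\|_{G\psi}\ge\mathbf E|\xi|\ge2+2(e-\ln2)+\sqrt{2\pi e}>10>2e^{1/e}D .
$$

Thus, for the tail function $T_\xi$, the coefficient $2e^{1/e}$ must be enlarged even after $C(h)$ is replaced by $D$.

## 5. Main results: from tails to the Orlicz norm.

Define a Young function, possibly taking the value $+\infty$, and its Luxemburg norm by

$$
N(u)=\exp h^*(\ln|u|)=\sup_{p\ge1}\Big(\frac{|u|}{\psi(p)}\Big)^p,\qquad \|\xi\|_N=\inf\{K>0:\ \mathbf EN(\xi/K)\le1\}.
$$

In [7] this function is modified on $|u|<e$. Over a probability space the modification does not change the Orlicz space. Define also

$$
\tau(\xi)=\inf\{K>0:\ \mathbf P(|\xi|>Ky)\le S(y)\ \text{for all } y>0\}.
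$$

**Theorem 5.1.** *If $\psi\in\Psi$ and $D<\infty$, then every r.v. $\xi$ satisfies*

$$
\tau(\xi)\le\|\xi\|_{G\psi}\le\|\xi\|_N\le3\kappa D\,\|\xi\|_{G\psi}\le3e\,\kappa^2D^2\,\tau(\xi). \tag{5.1}
$$

**Proof.** By homogeneity, the first inequality is (2.1) and the last is (4.1). The second follows from $(|u|/\psi(p))^p\le N(u)$.

For the third, let $\|\xi\|_{G\psi}=1$, $K=3\kappa D$ and $w(q)=(K\psi(q))^{-q}$. The function $w$ is locally absolutely continuous, $w(q)\le3^{-q}$, and $-w'(q)\le(D^q+\ln K)\,w(q)$ almost everywhere. For all $u\ge0$ and $p\ge1$,

$$
u^pw(p)\le\frac13+\int_1^\infty u^q\,(D^q+\ln K)\,w(q)\,dq .
$$

Indeed, for $u\le1$ the left side is at most $1/3$. For $u>1$, write $w(p)=-\int_p^\infty w'(q)\,dq$ and use $u^p\le u^q$ for $q\ge p$.

Take the supremum over $p$, put $u=|\xi|$, and use $w(q)\,\mathbf E|\xi|^q\le K^{-q}$. This gives

$$
\mathbf EN(\xi/K)\le\frac13+\int_1^\infty(D^q+\ln K)K^{-q}\,dq\le\frac13+\frac1{3\ln3}+\frac13<1.\qquad\square
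$$

**Remark 5.1.** This recovers the Orlicz results of [7]. The first two inequalities in (5.1) need no growth condition, and they give [7, Proposition 5.1].

The hypothesis of [7, Proposition 5.2] reads $h^*(t-a)\le\alpha h^*(t)$ for all $t$, with some $a>0$ and $\alpha\in(0,1)$. Since $h^*$ is non-decreasing and eventually positive, iteration gives $h^*(t)\ge t^2$ for $t\ge t_0$, with some $t_0\ge1$. If $t=h'(p)\ge t_0$, then

$$
t^2\le h^*(t)=pt-h(p)\le pt\,(1+\ln\kappa).
$$

So $h'(p)\le\max(t_0,\,p(1+\ln\kappa))$, and $D<\infty$. That proposition assumes $T_\xi(y)\le S(y)$ only for $y\ge e$. In that case $\xi/e$ satisfies (1.2) with $M=2$, and Theorems 4.1 and 5.1 apply.

## 6. Concluding remarks.

**A.** For $\psi\in\Psi$ on a non-atomic space, $\tau(\cdot)$, $\|\cdot\|_{G\psi}$ and $\|\cdot\|_N$ are all equivalent if and only if (2.2) holds. This follows from Theorems 4.2 and 5.1.

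**B.** The usual elementary argument uses a single exponent $q>p$. For $M=\kappa=1$ it gives

$$
|\xi|_p\le\Big(\frac q{q-p}\Big)^{1/p}\psi(q).
$$

One must then compare $\psi(q)$ with $\psi(p)$, adapting $q-p$ to the local behavior of $\psi$. Theorem 4.1(a) needs no such comparison: the exponents are always $p$ and $p+1$, and only the size of $\psi$ enters.

The single-exponent bound also cannot reach the constant $2e^{1/e}D$. For $h(p)=e^p-e$, $p=1$ and $q=1+\delta$, it equals

$$
\frac{1+\delta}{\delta}\,\exp\frac{e(e^\delta-1)}{1+\delta}.
$$

This is at least $8$ when $\delta\le1/7$. When $\delta>1/7$, the inequality $e^x\ge ex$ shows that it is at least $e^2(1+\delta/2)>7.9$. However, $2e^{1/e}D<7.86$.

**C.** We have assumed that $\psi$ is finite on all of $[1,\infty)$. The case of bounded support, left open in [7], is not treated here.

## References

**1.** S. V. Astashkin, K. V. Lykov. *Extrapolatory description for the Lorentz and Marcinkiewicz spaces "close" to $L_\infty$.* Sibirsk. Mat. Zh. **47**:5 (2006), 974–992.

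**2.** S. Astashkin, M. Milman. *Extrapolation: Stories and Problems.* arXiv:2004.03655.

**3.** M. R. Formica, E. Ostrovsky. *Criterion for the coincidence of strong and weak Orlicz spaces.* arXiv:1812.11781.

**4.** L. Grafakos. *Classical Fourier Analysis.* 3rd ed., Springer, 2014.

**5.** B. Jawerth, M. Milman. *Extrapolation theory with applications.* Mem. Amer. Math. Soc. **89** (1991), no. 440.

**6.** Yu. V. Kozachenko, E. Ostrovsky, L. Sirota. *Relations between exponential tails, moments and moment generating functions for random variables and vectors.* arXiv:1701.01901.

**7.** Yu. V. Kozachenko, E. Ostrovsky, L. Sirota. *Equivalence between tails, Grand Lebesgue Spaces and Orlicz norms for random variables without Cramer's condition.* arXiv:1710.05260.
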